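# Lipschitz primal-dual solution maps for parameter learning with unsmoothed total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-loop methods for bilevel parameter learning follow a primal-dual solution of the inner problem while the parameters change. Their analysis assumes that this solution is Lipschitz in the parameters. For isotropic total variation, whose dual solutions are not unique, this is arranged by smoothing. We ask whether the unsmoothed problem has a Lipschitz solution map at all. With a strongly convex quadratic data term and no constraint qualification, we prove that the set-valued solution map is inner Lipschitz at every solution. With one parameter, entering semialgebraically, it has a Lipschitz and piecewise differentiable selection. With two regularisation weights this fails: on $N$ pixels, the best Hölder exponent that can be guaranteed is $2^{-\Theta(N)}$. The same dichotomy holds for a cumulative tracking estimate for primal-dual proximal splitting. Finally, we show that smoothing can miss the Lipschitz selections even when they exist.

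## 1 Introduction

Learning the parameters $\alpha$ of a total variation reconstruction model leads to the bilevel problem

$$
\min_{\alpha\in\mathscr A}~J(S_x(\alpha))+R(\alpha)\quad\text{with}\quad S_x(\alpha)=\operatorname*{arg\,min}_x~\frac12\|A_\alpha x-z_\alpha\|^2+\sum_{p\in\Omega}a_p(\alpha)|(Kx)_p|. \tag{1.1}
$$

Here $J$ measures the quality of the reconstruction, $R$ regularises the parameters, $\Omega$ is a set of $N$ pixels, $K$ is a discrete gradient, and the $a_p(\alpha)$ are regularisation weights.

Suonperä and Valkonen [10] treat such problems by taking one step of the primal-dual proximal splitting (PDPS) of Chambolle and Pock [4] for each update of $\alpha$. The PDPS moves a pair $u=(x,y)$, so the object being tracked is a *primal-dual* solution map $S_u$. They assume $S_u$ to be Lipschitz, and its Lipschitz factor enters both their tracking inequality and their bound on the outer step length. To obtain such a map they smooth the regulariser. In a footnote to their Section 5.1 they mention the alternative of selecting from the set-valued solution map $S$ of the unsmoothed problem. Their construction of selections [10, Appendix B], however, needs differentiable optimality conditions.

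Later work keeps hypotheses of this kind. Dizon and Valkonen [6, Section 4] assume a Lipschitz solution map. The nonsmooth theory in [11] admits a set-valued $S$, and its Theorems 2.6 (ii) and 3.10 assume that $S$ is inner Lipschitz. We therefore ask: *does the unsmoothed problem have a Lipschitz primal-dual solution map, and if so, does smoothing find it?*

The primal part $S_x$ is Lipschitz; see De los Reyes and Villacís [5]. For anisotropic total variation, the dual solutions form a polyhedron, which moves in a Lipschitz manner by the theorem of Walkup and Wets [13]. Tibshirani and Taylor [12] compute a dual path in that case.

For isotropic total variation, the dual solutions form the intersection of an affine subspace with a product of discs. Slater's condition fails for this system as soon as the reconstruction has an edge. The general results known to us for such convex quadratic systems are lower semicontinuity without a rate [1, Chapter 3], and Hölder error bounds whose exponents can be exponentially small [14, 9]. Benko [3] obtains weaker variants of the inner Lipschitz property for multiplier maps under additional assumptions.

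In Section 2 we prove that $S$ is nevertheless inner Lipschitz at every point of its graph. For one parameter, we deduce that a Lipschitz selection passes through any given solution. For any number of parameters, we obtain a Hölder selection with exponent $2^{-O(N)}$.

In Section 3 we show that the latter bound is sharp up to the constant in the exponent, already for denoising with two patchwise weights. On a $6\times6$ grid, no selection in our example has a Hölder exponent above $1/128$. The example embeds in the pixel grid the repeated squaring familiar from the error bound literature [14, 9]. We postpone this embedding to Appendix A.

In Section 4 we prove that the unsmoothed PDPS satisfies a cumulative tracking estimate with one parameter, and violates it with two. We end in Section 5 with the smoothing of [10]. As its strong convexity parameter $\delta$ tends to zero, the Lipschitz factor of the smoothed solution map grows at least like $\delta^{-1/3}$ on an open set of images, and almost like $\delta^{-1/2}$ in the worst case. All our results concern the inner problem: we do not analyse adjoint or outer steps.

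### Notation and basic concepts

All spaces are Euclidean. Images $x$ belong to a space $X$, and fields $y$ to $Y=(\mathbb R^\ell)^\Omega$. We write $|y_p|$ for the norm at a pixel, $y_p^i$ for the coordinates, and $\|y\|$ for the norm of the whole field. The letters $c,C>0$ denote constants that may change between occurrences. They may depend on the grid, the data and the step lengths, but not on the small parameters of an argument.

A *selection* of $S$ is a map $S_u$ with $S_u(\alpha)\in S(\alpha)$ for all $\alpha$. Following [11], $S$ is *inner Lipschitz* at $\bar\alpha$ for $\bar u\in S(\bar\alpha)$ if $\operatorname{dist}(\bar u,S(\alpha))\le C\|\alpha-\bar\alpha\|$ for all $\alpha$ near $\bar\alpha$ in its domain. This property is also called inner calmness [3].

In our examples $\Omega=\{1,\dots,n\}^2$ and $\ell=2$. As in [10], $K$ is then the backward difference operator $D=D_n$ with Dirichlet boundary conditions:

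$$
(Dx)_{ij}=(x_{ij}-x_{i-1,j},~x_{ij}-x_{i,j-1}),\qquad (D^*y)_{ij}=y^1_{ij}+y^2_{ij}-y^1_{i+1,j}-y^2_{i,j+1}.
$$

Entries outside $\Omega$ are zero, and $\|D\|^2\le8$.

## 2 Selections of the solution map

This section contains the existence results. We describe the dual solution set in Section 2.1 and prove the inner Lipschitz property in Section 2.2. We then construct selections for one parameter in Section 2.3, and for several parameters in Section 2.4.

### 2.1 Assumptions and optimality conditions

We allow any linear operator $K:X\to Y$.

**Assumption 2.1.** The parameter set $\mathscr A$ is compact. The maps $\alpha\mapsto A_\alpha$, $\alpha\mapsto z_\alpha$ and $\alpha\mapsto a(\alpha)\in[0,\infty)^\Omega$ are Lipschitz on $\mathscr A$. For some $\gamma>0$, we have $A_\alpha^*A_\alpha\ge\gamma\operatorname{Id}$ for all $\alpha\in\mathscr A$.

We define $S(\alpha)$ as the set of pairs $(x,y)$ satisfying the primal-dual optimality conditions

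$$
K^*y=A_\alpha^*(z_\alpha-A_\alpha x), \tag{2.1a}
$$

$$
|y_p|\le a_p(\alpha)\quad\text{and}\quad\langle y_p,(Kx)_p\rangle=a_p(\alpha)|(Kx)_p|\qquad(p\in\Omega). \tag{2.1b}
$$

By strong convexity and the subdifferential sum and chain rules, $S(\alpha)=\{S_x(\alpha)\}\times S_y(\alpha)$ for a nonempty compact convex set $S_y(\alpha)$. Set

$$
M(v,a):=\{y\in Y\mid K^*y=v,~|y_p|\le a_p\text{ for all }p\},\qquad v(\alpha):=A_\alpha^*(z_\alpha-A_\alpha S_x(\alpha)).
$$

The following lemma is standard; compare [5].

**Lemma 2.2.** *Suppose Assumption 2.1 holds. Then $S_x$ and $v$ are Lipschitz, and $S_y(\alpha)=M(v(\alpha),a(\alpha))$.*

*Proof.* By (2.1), $S_x$ is bounded. Let $(x,y)\in S(\alpha)$ and $(x',y')\in S(\alpha')$. Condition (2.1b) gives

$$
\langle y_p-y_p',(Kx-Kx')_p\rangle\ge(a_p(\alpha)-a_p(\alpha'))(|(Kx)_p|-|(Kx')_p|). \tag{2.2}
$$

Summing over $p$ and inserting (2.1a), we get $\gamma\|x-x'\|^2\le C\|\alpha-\alpha'\|\|x-x'\|$. This proves the Lipschitz claims.

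Clearly $S_y(\alpha)\subset M(v(\alpha),a(\alpha))$. If $\tilde y$ belongs to the latter set, then $\langle\tilde y,Kx\rangle=\langle y,Kx\rangle=\sum_pa_p(\alpha)|(Kx)_p|$. Since $|\tilde y_p|\le a_p(\alpha)$, equality holds term by term. Thus $\tilde y\in S_y(\alpha)$. ∎

### 2.2 The inner Lipschitz property

We use Hoffman's bound [8]: for each matrix $B$ there is a constant $H$ such that every solvable system $Bg\le b$ has a solution with $\|g\|\le H\|\max\{0,-b\}\|$. The constant does not depend on $b$. This lets us replace the balls by linear constraints whose right-hand sides are read off an arbitrary, possibly distant, feasible point.

**Lemma 2.3.** *Let $\bar y\in M(\bar v,\bar a)$. There is a constant $C$ such that*

$$
\operatorname{dist}(\bar y,M(v,a))\le C(\|v-\bar v\|+\|a-\bar a\|)\quad\text{whenever}\quad M(v,a)\ne\emptyset.
$$

*Proof.* Let $r:=\|v-\bar v\|+\|a-\bar a\|$ and $I:=\{p\mid\bar y_p\ne0\}$. Choose orthonormal coordinates at each pixel so that $\bar y_p=(|\bar y_p|,0,\dots,0)$. Take any $y\in M(v,a)$, put $h:=y-\bar y$, and consider the following linear system for $g\in Y$:

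$$
K^*g=v-\bar v,\qquad g_p^1\le\max\{h_p^1,-2r\}\quad(p\in I),\qquad|g_p^i|\le|h_p^i|\quad(p\notin I\text{ or }i\ge2).
$$

It is solved by $g=h$. Its matrix depends only on $K$ and $\bar y$, and $g=0$ violates each row by at most $2r$. Hoffman's bound gives a solution with $\|g\|\le Hr$, where $H\ge1$ depends only on $K$ and $\bar y$.

Suppose first that $H^2r\le|\bar y_p|$ for all $p\in I$. We claim that $\bar y+g\in M(v,a)$. The linear equation holds, and for the norm constraints there are three cases.

- If $p\notin I$, then $|\bar y_p+g_p|=|g_p|\le|h_p|=|y_p|\le a_p$.
- If $p\in I$ and $h_p^1\ge-2r$, then $0\le|\bar y_p|+g_p^1\le y_p^1$, and $|g_p^i|\le|y_p^i|$ for $i\ge2$. Hence $|\bar y_p+g_p|\le|y_p|\le a_p$.
- If $p\in I$ and $h_p^1<-2r$, then
$$
|\bar y_p+g_p|^2\le|\bar y_p|^2-4r|\bar y_p|+H^2r^2\le(|\bar y_p|-r)^2,
$$
where $0\le|\bar y_p|-r\le\bar a_p-r\le a_p$.

This proves the estimate for all $r$ below a positive threshold. For larger $r$ it follows from $\|h\|\le2\|\bar a\|+r$. ∎

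**Theorem 2.4.** *Suppose Assumption 2.1 holds. Then $S$ is inner Lipschitz at every $\bar\alpha\in\mathscr A$ for every $\bar u\in S(\bar\alpha)$.*

*Proof.* Combine Lemmas 2.2 and 2.3, recalling that $S_y(\alpha)\ne\emptyset$. ∎

**Remark 2.5 (Exact chain rule).** Let $J\in C^1(X)$, let $\bar\alpha$ be interior to $\mathscr A$, and let $\bar u=(\bar x,\bar y)\in S(\bar\alpha)$. A vector $\xi$ is a Fréchet subgradient of $J\circ S_x$ at $\bar\alpha$ exactly when

$$
\langle\xi,\alpha-\bar\alpha\rangle-\langle\nabla J(\bar x),S_x(\alpha)-\bar x\rangle\le o(\|\alpha-\bar\alpha\|).
$$

The Fréchet coderivative $\widehat D^*S$ is defined by the same inequality along the graph of $S$, with the remainder $o(\|\alpha-\bar\alpha\|+\|u-\bar u\|)$. Theorem 2.4 makes the two conditions equivalent, so

$$
\partial_F(J\circ S_x)(\bar\alpha)=\widehat D^*S(\bar\alpha|\bar u)(\nabla J(\bar x),0).
$$

This is the chain rule of [11, Theorem 2.6]. Its hypothesis thus holds automatically, whichever dual solution an algorithm has produced.

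### 2.3 One parameter

We need two facts from semialgebraic geometry [7]. First, sets defined by first-order formulas from semialgebraic data are semialgebraic. Second, a semialgebraic function on an interval is continuously differentiable and monotone on each component of the complement of a finite set.

**Lemma 2.6.** *Let $\eta$ be a semialgebraic map on an interval, with $\|\eta(\alpha)-\eta(b)\|\le C|\alpha-b|$ for $\alpha$ near $b$. Then $\eta$ is Lipschitz near $b$ and has one-sided derivatives at $b$.*

*Proof.* We may assume $\eta$ scalar and work on one side of $b$. The derivative $\eta'$ is semialgebraic, hence continuous and monotone close to $b$. It therefore has a limit in $[-\infty,\infty]$ at $b$. By the mean value theorem, the difference quotients at $b$ have the same limit, which must then be finite. Thus $\eta'$ is bounded close to $b$. ∎

We glue local selections by a partition of unity, as in [10, Appendix B].

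**Theorem 2.7.** *Suppose Assumption 2.1 holds, $\mathscr A$ is an interval, and $A_\alpha$, $z_\alpha$ and $a(\alpha)$ are semialgebraic in $\alpha$. Then for any $\bar\alpha\in\mathscr A$ and $\bar u\in S(\bar\alpha)$, there is a Lipschitz selection $S_u$ of $S$ with $S_u(\bar\alpha)=\bar u$. It has one-sided derivatives everywhere, and is continuously differentiable outside a finite set.*

*Proof.* For each $b\in\mathscr A$ choose $u_b\in S(b)$, with $u_{\bar\alpha}=\bar u$. Let $\eta_b(\alpha)$ be the projection of $u_b$ onto $S(\alpha)$. The graph of $S$ is semialgebraic by (2.1), hence so is $\eta_b$. By Theorem 2.4 and Lemma 2.6, $\eta_b$ is Lipschitz on a relatively open interval $U_b\ni b$. We shrink these intervals so that $\bar\alpha\notin U_b$ for $b\ne\bar\alpha$.

Take a finite subcover and a subordinate continuous piecewise affine partition of unity $\{\psi_b\}$. Set $S_u:=\sum_b\psi_b\eta_b$. This is a selection because $S(\alpha)$ is convex. It is Lipschitz and semialgebraic, and $S_u(\bar\alpha)=\bar u$. The differentiability claims follow from semialgebraicity and Lemma 2.6. ∎

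**Remark 2.8 (Interpretation).** The theorem covers the learning of a scalar regularisation parameter, for all data. It also covers the restriction of a polynomially parametrised model to any line segment. The exceptional points cannot be removed, since $S_x$ itself has kinks, as soft thresholding shows.

### 2.4 Several parameters

The constant in Lemma 2.3 depends on $\bar y$, so the lemma does not give a uniform modulus of continuity. To obtain one, we use effective quantifier elimination [2, Theorem 14.16]. Consider a formula with quantifier blocks of sizes $k_1,\dots,k_j$ and polynomials of degree at most $d$, where $d\ge2$. It is equivalent to a quantifier-free formula with polynomials of degree at most $d^{O(k_1)\cdots O(k_j)}$.

**Theorem 2.9.** *Suppose Assumption 2.1 holds. Then the least-norm selection of $S$ is Hölder continuous with exponent $2^{-C_1\ell N}$, where $C_1$ is an absolute constant.*

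*Proof.* Let $a_{\max}$ bound all the weights, and let $Z$ be the compact set of $\zeta=(\tilde y,a)$ with $|\tilde y_p|\le a_p\le a_{\max}$ for all $p$. Let $\mu_0(\zeta)$ be the least-norm element of $M(K^*\tilde y,a)$. For $\delta>0$, let $\mu_\delta(\zeta)$ minimise $\|K^*(y-\tilde y)\|^2+\delta\|y\|^2$ subject to $|y_p|\le a_p$ for all $p$.

Comparison with $\mu_0$ gives $\|\mu_\delta\|\le\|\mu_0\|$ and $\|K^*(\mu_\delta-\tilde y)\|^2\le\delta\|\mu_0\|^2$. By Lemma 2.3, $\|\mu_0\|$ is upper semicontinuous on $Z$. Uniqueness of the least-norm element therefore yields

$$
\mu_{\delta_k}(\zeta_k)\to\mu_0(\zeta)\quad\text{whenever}\quad\zeta_k\to\zeta\text{ in }Z\text{ and }0\le\delta_k\to0. \tag{2.3}
$$

For $\delta\ge0$, let $T_\delta$ consist of the pairs $(r,t)$ such that, for some $\zeta,\zeta'\in Z$,

$$
\|K^*(\tilde y-\tilde y')\|^2+\|a-a'\|^2\le r\quad\text{and}\quad t=\|\mu_\delta(\zeta)-\mu_\delta(\zeta')\|^2.
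$$

For $\delta>0$, the equation $y=\mu_\delta(\zeta)$ means that $|y_p|\le a_p$ and $\langle g_p,y_p\rangle=a_p|g_p|$ for all $p$, where $g=KK^*(\tilde y-y)-\delta y$. Treat $g$ and the $|g_p|$ as additional variables. Then $T:=\{(\delta,r,t)\mid\delta>0,~(r,t)\in T_\delta\}$ is defined by quadratic conditions and one existential block of size $O(\ell N)$. It thus has a quantifier-free description of degree $2^{O(\ell N)}$.

By (2.3) and compactness, $T_0=\{(r,t)\mid(0,r,t)\in\operatorname{cl}T\}$. Taking the closure involves two blocks of bounded size, so $T_0$ also has a description of degree $2^{O(\ell N)}$.

Let $\omega(r):=\max\{t\mid(r,t)\in T_0\}$. By (2.3) and compactness, $\omega(r)\to0$ as $r\searrow0$. The graph of $\omega$ lies in the boundary of $T_0$. Hence $P(r,\omega(r))=0$ for all small $r>0$, where $P$ is one of the nonzero polynomials describing $T_0$. Unless $\omega$ vanishes near zero, its Puiseux expansion gives $\omega(r)\sim cr^\kappa$ with $\kappa>0$. Two monomials of $P$ must have the same order along this curve, so $\kappa\ge1/\deg P$. In either case $\omega(r)\le Cr^{1/\deg P}$, and Lemma 2.2 finishes the proof. ∎

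## 3 A denoising problem with two weights

We now show that Theorem 2.7 fails for two parameters, and that the exponential loss in Theorem 2.9 is necessary. In Section 3.1 we introduce a field that is rigid under unit weights, but can move far when the weights increase slightly. In Section 3.2 we couple two copies of it, and in Section 3.3 we compare the resulting dual solutions.

### 3.1 A striped field

Let $m\ge3$ be odd, and set $q:=2^{m^2-m+1}$. On the $m\times m$ grid, define

$$
y^\circ_{ij}:=\begin{cases}(1,1)/\sqrt2,&j\text{ odd or }i=1,\\(-1,0),&j\text{ even and }1<i<m,\\(0,0),&j\text{ even and }i=m.\end{cases}
$$

Let $e$ be the field that equals $(-1,1)/\sqrt2$ at the pixel $(1,1)$ and vanishes elsewhere. We prove the following lemma in Appendix A.

**Lemma 3.1.** *The field $y^\circ$ has the following properties.*

*(i) If $r\in[0,1]$, $\|D_m^*h\|\le r$, and $|y_p^\circ+h_p|\le1+r$ for all $p$, then*

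$$
\|h\|\le Cr^{1/q}\quad\text{and}\quad\|h-\langle h,e\rangle e\|\le Cr^{2/q}.
$$

*(ii) There is a polynomial curve $h^\circ(s)=se+O(s^2)$ in $\ker D_m^*$ such that, for small $s\ge0$,*

$$
|y_p^\circ+h_p^\circ(s)|\le1+Cs^q\text{ for all }p,\quad\text{and}\quad\|y^\circ+h^\circ(s)\|^2\le\|y^\circ\|^2-s^2.
$$

### 3.2 Problem description

Take $n=2m$, and divide the grid into the quadrants

$$
\Omega_0=\{i,j\le m\},\quad\Omega_1=\{i>m\ge j\},\quad\Omega_2=\{j>m\ge i\},\quad\Omega_3=\{i,j>m\}.
$$

Transposition, defined by $x^\top_{ij}=x_{ji}$ and $y^\top_{ij}=(y^2_{ji},y^1_{ji})$, commutes with $D$ and $D^*$. We view the restrictions of a field to $\Omega_1$ and $\Omega_2$ as fields on the $m\times m$ grid through $(R_1y)_{ij}:=y_{m+i,j}$ and $R_2y:=R_1(y^\top)$.

Let $w$ be the image that equals one on $\Omega_0\setminus\{(1,1)\}$ and zero elsewhere. Let $\Gamma$ consist of the pixels of $\Omega_0$ with exactly one coordinate equal to $1$. These are the pixels of $\Omega_0$ where $Dw\ne0$. Finally, let $\bar x_{ij}:=(i-m)(j-m)$ on $\Omega_3$, and $\bar x_{ij}:=0$ elsewhere. Then $|(D\bar x)_p|\ge1$ on $\Omega_3$, and $D\bar x=0$ elsewhere.

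**Example 3.2 (Two patchwise weights).** Define $\bar y$ by

$$
\bar y=\frac{Dw}{|Dw|}\text{ on }\Gamma,\qquad\bar y=0\text{ on }\Omega_0\setminus\Gamma,\qquad R_1\bar y=R_2\bar y=y^\circ,\qquad\bar y=\frac{D\bar x}{|D\bar x|}\text{ on }\Omega_3.
$$

In (1.1), take $K=D$, $A_\alpha=\operatorname{Id}$, and the fixed data $z:=\bar x+D^*\bar y$. For $\alpha=(\theta,\beta)\in[0,\frac12]^2$, take the weights

$$
1-\theta\text{ on }\Omega_0,\qquad1+\beta\text{ on }\Omega_1,\qquad1\text{ on }\Omega_2\cup\Omega_3.
$$

Then Assumption 2.1 holds, $z=z^\top$, and $(\bar x,\bar y)\in S(0,0)$.

We record three consequences of the formulas for $D$ and $D^*$. First,

$$
Dx=0\text{ on }\Omega_0\setminus\Gamma\iff x\text{ is a multiple of }w\text{ on }\Omega_0. \tag{3.1}
$$

Second, $(D^*h)_{m+i,j}$ equals $(D_m^*R_1h)_{ij}$, except for the additional term $-h^2_{m+i,m+1}$ when $j=m$. Together with transposition, this gives

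$$
\|D_m^*R_lh\|\le\|D^*h\|+\|h|_{\Omega_3}\|\qquad(l=1,2). \tag{3.2}
$$

Third, with $\varphi(g):=-\sum_{j=1}^mg^1_{1j}$, we have

$$
\langle w,D^*h\rangle=\sum_{p\in\Gamma}|(Dw)_p|\langle\bar y_p,h_p\rangle+\varphi(R_1h)+\varphi(R_2h). \tag{3.3}
$$

Note that $\varphi(e)=1/\sqrt2$. We write $W:=\sum_{p\in\Gamma}|(Dw)_p|$.

### 3.3 The dual solutions

By (3.3), lowering the weight on $\Omega_0$ pushes a flux of about $W\theta$ into the two striped quadrants. The next lemma shows that a tiny increase of the weight on $\Omega_1$ sends all of it into $\Omega_1$.

**Lemma 3.3.** *In Example 3.2 there is $C_0>0$ such that, for small $\theta>0$ and $\beta_\theta:=C_0\theta^q$, we have $S_x(\theta,\beta_\theta)=\bar x$, and $R_2y=y^\circ$ for every $y\in S_y(\theta,\beta_\theta)$.*

*Proof.* Since $\varphi(h^\circ(s))=s/\sqrt2+O(s^2)$, there is $s\in(0,C\theta]$ with $\varphi(h^\circ(s))=W\theta$. Define $h$ by $R_1h=h^\circ(s)$, $h=-\theta\bar y$ on $\Gamma$, and $h=0$ elsewhere. Then $D^*h$ vanishes outside $\Omega_0$, and it is orthogonal to $w$ by (3.3).

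By (3.1), $D^*$ maps the fields supported in $\Omega_0\setminus\Gamma$ onto the images supported in $\Omega_0$ and orthogonal to $w$. There is therefore such a field $g$ with $D^*g=-D^*h$ and $\|g\|\le C\theta\le1-\theta$. By Lemma 3.1 (ii), for large enough $C_0$, the pair $(\bar x,\bar y+h+g)$ satisfies (2.1) at $(\theta,\beta_\theta)$. This proves the first claim.

Every $y\in S_y(\theta,\beta_\theta)$ now satisfies $D^*y=D^*\bar y$ and, by (2.1b), $y=\bar y$ on $\Omega_3$. Hence (3.2) and Lemma 3.1 (i) with $r=0$ give $R_2y=y^\circ$. ∎

Without that increase, the two quadrants have to share the flux.

**Lemma 3.4.** *In Example 3.2, for small $\theta>0$, every $(x,y)\in S(\theta,0)$ satisfies*

$$
\|x-\bar x\|+\|(y-\bar y)|_{\Omega_3}\|\le C\beta_\theta\quad\text{and}\quad\|R_2y-y^\circ\|\ge c_0\theta,
$$

*where $c_0>0$ does not depend on $\theta$.*

*Proof.* Let $h:=y-\bar y$. Lemmas 2.2 and 3.3 give $\|D^*h\|=\|x-\bar x\|\le C\beta_\theta$. On $\Omega_3$ we then have $y=Dx/|Dx|$, and the first estimate follows.

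Put $s_l:=\langle R_lh,e\rangle$. By (3.2) and Lemma 3.1 (i), $R_lh=s_le+O(\theta^2)$. On $\Gamma$ we have $\langle\bar y_p,h_p\rangle\le-\theta$, so (3.3) yields

$$
s_1+s_2\ge\sqrt2\,W\theta-O(\theta^2). \tag{3.4}
$$

In particular $x\ne\bar x$, as otherwise Lemma 3.1 (i) would apply with $r=0$ and give $s_1=s_2=0$.

By Theorem 2.4, some element of $S_y(\theta,0)$ is within $C\theta$ of $\bar y$. It lies strictly inside the discs on $\Omega_0\setminus\Gamma$, so $Dx=0$ there. By (3.1), $x$ is a multiple of $w$ on $\Omega_0$.

This multiple is nonzero. Otherwise both $Dx$ and $D\bar x$ would vanish on $\Omega_0$, and the inner objective values at $x$ and $\bar x$ would not depend on $\theta$. Then $x$ would also be a minimiser at $(0,0)$, contradicting $x\ne\bar x$. Thus $x_{m,1}\ne0$, and consequently

$$
(Dx)_{m+1,1}=(x_{m+1,1}-x_{m,1},~x_{m+1,1})\ne0.
$$

By (2.1b), all dual solutions therefore agree at the pixel $(m+1,1)$. The problem at $(\theta,0)$ is invariant under transposition, so $y^\top$ is a dual solution along with $y$. Hence $s_1=s_2$, and (3.4) gives $\|R_2h\|\ge s_2\ge c_0\theta$. ∎

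**Theorem 3.5.** *In Example 3.2, which has $N=4m^2$ pixels, no selection of $S$ is Hölder continuous near $(0,0)$ with an exponent greater than $2^{-(m^2-m+1)}$.*

*Proof.* By Lemmas 3.3 and 3.4, the sets $S(\theta,0)$ and $S(\theta,\beta_\theta)$ are at distance at least $c_0\theta$. The parameters are at distance $C_0\theta^q$. Let $\theta\searrow0$. ∎

**Remark 3.6 (Necessity of the assumptions).** Restrict Example 3.2 to the continuously differentiable curve $\theta\mapsto(\theta,\beta_\theta\sin^2(1/\theta))$. For large integers $k$, the quantity $\|R_2y-y^\circ\|$ is at least $c_0/(k\pi)$ at $\theta=1/(k\pi)$, and it vanishes at $\theta=1/(k\pi+\pi/2)$. Every selection thus has infinite variation. Semialgebraicity therefore cannot be dropped from Theorem 2.7.

## 4 Primal-dual splitting for the unsmoothed inner problem

We next show that the difference between one and two parameters is visible in the image iterates of a single-loop method. We recall the algorithm in Section 4.1, and treat tracking in Section 4.2.

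### 4.1 Algorithm

Let $f(x;\alpha):=\frac12\|A_\alpha x-z_\alpha\|^2$ and $B_\alpha:=\{y\mid|y_p|\le a_p(\alpha)\text{ for all }p\}$. Fix $\tau_x,\tau_y>0$ with $\tau_x\tau_y\|K\|^2<1$. Given an arbitrary sequence $\{\alpha^k\}\subset\mathscr A$, one PDPS step per parameter update reads

$$
\begin{cases}x^{k+1}=\operatorname{prox}_{\tau_xf(\cdot;\alpha^k)}(x^k-\tau_xK^*y^k),\\y^{k+1}=\operatorname{proj}_{B_{\alpha^k}}(y^k+\tau_yK(2x^{k+1}-x^k)).\end{cases} \tag{4.1}
$$

We write $\|u\|_Q^2:=\langle Qu,u\rangle$ for the positive definite operator

$$
Q:=\begin{pmatrix}\tau_x^{-1}\operatorname{Id}&-K^*\\-K&\tau_y^{-1}\operatorname{Id}\end{pmatrix}.
$$

The following is the usual Fejér estimate, with a residual.

**Lemma 4.1.** *Suppose Assumption 2.1 holds. Let $\tilde u=(\tilde x,\tilde y)$ satisfy (2.1b) at $\alpha^k$, and set $b:=\nabla f(\tilde x;\alpha^k)+K^*\tilde y$. Then*

$$
\|u^{k+1}-\tilde u\|_Q^2+\gamma\|x^{k+1}-\tilde x\|^2\le\|u^k-\tilde u\|_Q^2+\gamma^{-1}\|b\|^2.
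$$

*Proof.* Let $G(u):=(\nabla f(x;\alpha^k)+K^*y,~\mathcal N(y)-Kx)$, where $\mathcal N$ is the normal cone map of $B_{\alpha^k}$. Then $-Q(u^{k+1}-u^k)\in G(u^{k+1})$ and $(b,0)\in G(\tilde u)$. Monotonicity of $\mathcal N$ and strong convexity of $f$ give

$$
\langle Q(u^{k+1}-u^k),u^{k+1}-\tilde u\rangle\le-\gamma\|x^{k+1}-\tilde x\|^2+\|b\|\|x^{k+1}-\tilde x\|.
$$

Apply the three-point identity on the left and Young's inequality on the right. ∎

### 4.2 Tracking estimates

Without smoothing, the PDPS step is in general not a contraction. We therefore consider the cumulative tracking estimate

$$
\sum_{k=0}^T\|x^{k+1}-S_x(\alpha^k)\|^2\le\Pi\Bigl(1+\sum_{k=1}^T\|\alpha^k-\alpha^{k-1}\|\Bigr)\quad\text{for all }T\in\mathbb N\text{ and }\{\alpha^k\}\subset\mathscr A. \tag{4.2}
$$

**Theorem 4.2.** *Under the assumptions of Theorem 2.7, for every $u^0$ there is a constant $\Pi$ such that the iterates (4.1) satisfy (4.2).*

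*Proof.* The $y^k$ are bounded, and $(1+\tau_x\gamma)\|x^{k+1}\|\le\|x^k\|+C$. Hence the iterates are bounded, uniformly over all parameter sequences. Let $S_u$ be a Lipschitz selection from Theorem 2.7. Lemma 4.1 with $\tilde u=S_u(\alpha^k)$ gives

$$
\|u^{k+1}-S_u(\alpha^k)\|_Q^2+\gamma\|x^{k+1}-S_x(\alpha^k)\|^2\le\|u^k-S_u(\alpha^k)\|_Q^2.
$$

For $k\ge1$, boundedness and the Lipschitz property bound the right-hand side by

$$
\|u^k-S_u(\alpha^{k-1})\|_Q^2+C|\alpha^k-\alpha^{k-1}|.
$$

Summing over $k$ proves the claim. ∎

**Theorem 4.3.** *In Example 3.2, for any $u^0$ and any step lengths as above, no constant $\Pi$ satisfies (4.2).*

*Proof.* Fix a small $\theta>0$ and write $\beta:=\beta_\theta$. Let $L:=\lfloor c_1\theta^2/\beta^2\rfloor$ for a small constant $c_1>0$. Note that $L\to\infty$ as $\theta\searrow0$. We repeat the following cycle.

1. Keep $\alpha^k=(\theta,0)$ until the iterate is within $\beta$ of some $\hat u=(\hat x,\hat y)\in S(\theta,0)$. This takes finitely many steps, since with fixed parameters the PDPS converges to a solution [4, Theorem 1].
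2. Take $L+1$ steps with $\alpha^k=(\theta,\beta)$.

Label the iterates of the second phase $u^0,\dots,u^{L+1}$. Set $\xi^k:=x^k-\bar x$ and $h^k:=y^k-\bar y$. By Lemma 3.3, the $\xi^k$ with $k\ge1$ are the errors appearing in (4.2).

Let $\tilde y$ equal $\bar y$ on $\Omega_3$ and $\hat y$ elsewhere. The pair $\tilde u:=(\bar x,\tilde y)$ satisfies (2.1b) at $(\theta,\beta)$. By Lemma 3.4, $\|\tilde u-\hat u\|\le C\beta$, so its residual satisfies $\|b\|\le C\beta$. Lemma 4.1 gives $\|u^k-\tilde u\|^2\le C(k+1)\beta^2$. For small enough $c_1$, therefore,

$$
\|u^k-\tilde u\|\le c_0\theta/2\qquad(0\le k\le L+1). \tag{4.3}
$$

By Lemma 3.4 again, $\|R_2h^k\|\ge c_0\theta/2$. For $k\ge1$ we have $|y_p^k|\le1$ on $\Omega_2$, so Lemma 3.1 (i) forces $\|D_m^*R_2h^k\|\ge c\beta$. With (3.2), this yields

$$
\sum_{k=1}^L\bigl(\|D^*h^k\|^2+\|h^k|_{\Omega_3}\|^2\bigr)\ge cL\beta^2\ge c\theta^2. \tag{4.4}
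$$

We bound both terms by the image errors. The primal step reads

$$
\tau_xD^*h^k=\xi^k-(1+\tau_x)\xi^{k+1}. \tag{4.5}
$$

For $p\in\Omega_3$, the vector $\bar y_p$ is the projection onto the unit disc of $\bar y_p+\tau_y(D\bar x)_p$, which has length at least $1+\tau_y$. By (4.3), $y_p^{k+1}$ is the projection of a vector within $O(\theta)$ of this one. On vectors of length at least $1+\tau_y/2$, the projection has Lipschitz factor $(1+\tau_y/2)^{-1}$. Thus

$$
(1+\tau_y/2)\|h^{k+1}|_{\Omega_3}\|\le\|h^k|_{\Omega_3}\|+C(\|\xi^k\|+\|\xi^{k+1}\|)\qquad(0\le k\le L). \tag{4.6}
$$

Take $\ell^2$-norms over $k$ in (4.5) and (4.6), and use $\|\xi^0\|+\|h^0|_{\Omega_3}\|\le C\beta$. This bounds the left-hand side of (4.4) by $C\beta^2+C\sum_{k=1}^{L+1}\|\xi^k\|^2$.

For small $\theta$, each cycle therefore adds at least $c\theta^2$ to the left-hand side of (4.2), and at most $2\beta$ to the sum on the right. Letting the number of cycles grow, we obtain $\Pi\ge c\theta^{2-q}$. This is impossible as $\theta\searrow0$. ∎

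## 5 The smoothed inner problem

We return to denoising with a scalar weight $\alpha>0$, where Theorem 2.7 provides Lipschitz selections on compact intervals. We ask whether the smoothed solution maps are Lipschitz uniformly in the smoothing. We derive general bounds in Section 5.1, and apply them in Section 5.2.

### 5.1 General estimates

Let $0\le\varepsilon\le\delta\le1$ with $\delta>0$. The smoothing of [10, Section 5.1], used there with $\varepsilon=10^{-6}$ and $\delta=10^{-4}$, replaces the indicator function of the discs by

$$
g^*_{\varepsilon,\delta}(y;\alpha)=\sum_{p\in\Omega}\frac1{3\varepsilon}\max\{0,|y_p|-\alpha\}^3+\frac\delta2\|y\|^2.
$$

For $\varepsilon=0$ we read the sum as the indicator function, which gives Huber smoothing. Suppressing $\varepsilon$, let $y_\delta(\alpha)$ minimise $\frac12\|z-D^*y\|^2+g^*_{\varepsilon,\delta}(y;\alpha)$, and set $x_\delta:=z-D^*y_\delta$. Then $Dx_\delta\in\partial g^*_{\varepsilon,\delta}(y_\delta;\alpha)$. We write $L_\delta$ for the Lipschitz factor of $\alpha\mapsto y_\delta(\alpha)$.

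**Lemma 5.1.** *For every $n\times n$ image $z$, we have $L_\delta\le3n\delta^{-1/2}$.*

*Proof.* Let $\mu:=Dx_\delta-\delta y_\delta$. By conjugation, $(y_\delta)_p$ is a subgradient of $\alpha|\cdot|+\frac23\sqrt\varepsilon|\cdot|^{3/2}$ at $\mu_p$. Denote by $\Delta$ the difference between two values of $\alpha$. As in (2.2), we get $\langle(\Delta y_\delta)_p,\Delta\mu_p\rangle\ge-|\Delta\alpha||\Delta\mu_p|$. Hence

$$
E^2:=\|\Delta x_\delta\|^2+\delta\|\Delta y_\delta\|^2=-\langle\Delta y_\delta,\Delta\mu\rangle\le n|\Delta\alpha|\|\Delta\mu\|\le n\sqrt{8+\delta}\,|\Delta\alpha|E.
$$

Thus $\sqrt\delta\|\Delta y_\delta\|\le E\le3n|\Delta\alpha|$. ∎

The quadratic term in $g^*_{\varepsilon,\delta}$ favours dual solutions of small norm. The next lemma turns a steep fall of the least norm into a lower bound on $L_\delta$.

**Lemma 5.2.** *Let $z=D^*\bar y$ with $|\bar y_p|\le\bar\alpha$ for all $p$, and let $\lambda\in(0,1)$. Suppose that for all small $r>0$, among the fields with $|y_p|\le\bar\alpha+r$ for all $p$,*

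*(a) every $y$ with $\|D^*y-z\|\le r$ satisfies $\|y\|^2\ge\|\bar y\|^2-Cr^\lambda$, and*

*(b) some $y$ with $D^*y=z$ satisfies $\|y\|^2\le\|\bar y\|^2-cr^\lambda$.*

*Then $L_\delta\ge c\delta^{-(1-\lambda)/(2-\lambda)}$ for small $\delta$.*

*Proof.* If $D^*y=z$ and $|y_p|\le\alpha$ for all $p$, comparing objective values gives

$$
\|x_\delta(\alpha)\|^2+\delta\|y_\delta(\alpha)\|^2\le\delta\|y\|^2. \tag{5.1}
$$

In particular, $t:=\|x_\delta(\bar\alpha)\|\le\sqrt\delta\|\bar y\|$. Wherever $|y_\delta(\bar\alpha)_p|>\bar\alpha$, the optimality condition gives

$$
(|y_\delta(\bar\alpha)_p|-\bar\alpha)^2\le\varepsilon|(Dx_\delta(\bar\alpha))_p|\le\sqrt8\,\delta t\le(t+\delta)^2.
$$

Thus (a) applies to $y_\delta(\bar\alpha)$ with $r=t+\delta$. Together with (5.1), it gives $t^2\le C\delta r^\lambda$. Since also $\delta^2\le\delta r^\lambda$, we get $r\le C\rho$ for $\rho:=\delta^{1/(2-\lambda)}$.

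For any fixed $\Lambda>0$ and small $\delta$, conditions (a) and (b) with (5.1) now yield

$$
\|y_\delta(\bar\alpha)\|^2\ge\|\bar y\|^2-C\rho^\lambda\quad\text{and}\quad\|y_\delta(\bar\alpha+\Lambda\rho)\|^2\le\|\bar y\|^2-c\Lambda^\lambda\rho^\lambda.
$$

Choose $\Lambda$ with $c\Lambda^\lambda\ge C+1$. Both norms are at most $\|\bar y\|$, so the two fields are at distance at least $\rho^\lambda/(2\|\bar y\|)$. Dividing by $\Lambda\rho$ proves the claim. ∎

### 5.2 Growth of the Lipschitz factor

**Theorem 5.3.** *The following bounds hold for small $\delta$, uniformly in $\varepsilon\in[0,\delta]$.*

*(i) For every $n\ge2$, there is a nonempty open set of $n\times n$ images $z$ for each of which $L_\delta\ge c\delta^{-1/3}$.*

*(ii) For odd $n\ge3$, the image $z=D^*y^\circ$ satisfies $L_\delta\ge c\delta^{-1/2+1/(2q-2)}$, where $q=2^{n^2-n+1}$.*

*Proof.* We verify the conditions of Lemma 5.2. For (a), we write $y=\bar y+h$ and use $\|y\|^2\ge\|\bar y\|^2+2\langle\bar y,h\rangle$.

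(i) Let $o:=(n,n)$. Given $\bar\alpha\in\mathbb R$ and an image $\xi$ with $\xi_o=0$, define $\bar y_o:=\bar\alpha(1,1)/\sqrt2$ and $\bar y_p:=(D\xi)_p$ for $p\ne o$. The linear map $(\bar\alpha,\xi)\mapsto z=D^*\bar y$ is injective, because

$$
z_o=\sqrt2\,\bar\alpha,\qquad\text{and}\qquad\langle z,\xi\rangle=\sum_{p\ne o}|(D\xi)_p|^2\text{ when }\bar\alpha=0.
$$

By counting dimensions, it is bijective. The conditions $\max_p|(D\xi)_p|<\bar\alpha$ and $\xi_{n-1,n}<\xi_{n,n-1}$ therefore define a nonempty open set of images $z$. For any field $h$,

$$
\langle\bar y,h\rangle=\langle\xi,D^*h\rangle+\langle\bar y_o-(D\xi)_o,h_o\rangle. \tag{5.2}
$$

In the situation of (a), we have $\langle\bar y_o,h_o\rangle=\bar\alpha(D^*h)_o/\sqrt2=O(r)$. The constraint $|\bar y_o+h_o|\le\bar\alpha+r$ then gives $|h_o|^2\le Cr$. By (5.2), (a) holds with $\lambda=1/2$.

For (b), let $h_o=(1,-1)$, $h_{n-1,n}=(0,1)$, $h_{n,n-1}=(-1,0)$, and $h=0$ elsewhere. Then $D^*h=0$, and (5.2) gives $\langle\bar y,h\rangle=\xi_{n-1,n}-\xi_{n,n-1}<0$. For small $s>0$, the field $\bar y+sh$ has pixelwise norms at most $\bar\alpha+Cs^2$, and squared norm at most $\|\bar y\|^2-cs$. This is (b) with $\lambda=1/2$.

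(ii) Take $m=n$, $\bar y=y^\circ$, $\bar\alpha=1$ and $\lambda=2/q$. Since $\langle y^\circ,e\rangle=0$, Lemma 3.1 (i) gives (a). Lemma 3.1 (ii) gives (b). Finally, $(1-\lambda)/(2-\lambda)=1/2-1/(2q-2)$. ∎

**Remark 5.4 (Interpretation).** By (ii), the exponent $1/2$ in Lemma 5.1 is the best one valid on all grids. By Theorem 2.7, the growth is caused by the choice of dual solution that the smoothing makes. This choice can be corrected at any given parameter. Take $\varepsilon=0$ and $\bar y\in S_y(\bar\alpha)$, and replace $\frac\delta2\|y\|^2$ by $\frac\delta2\|y-\bar y\|^2$. Comparing objective values and applying Theorem 2.4 then gives

$$
\|y_\delta(\alpha)-y_\delta(\bar\alpha)\|\le\operatorname{dist}(\bar y,S_y(\alpha))\le C|\alpha-\bar\alpha|
$$

for $\alpha$ near $\bar\alpha$, uniformly in $\delta$.

## Appendix A Estimates for the striped field

Here we prove Lemma 3.1, writing $D=D_m$. We traverse the grid in a snake, from row $j=m$ down to row $j=1$. In odd rows $i$ decreases, and in even rows $i$ increases. For each even $j$, we merge the consecutive pixels $(m-1,j)$, $(m,j)$ and $(m,j-1)$ into one block. Every other pixel forms a block by itself. This gives blocks $V_1,\dots,V_d$, where $d=m^2-m+1$, so that $q=2^d$.

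Let $w_k$ be the image that equals one on $V_k$ and zero elsewhere. To each block we attach a pixel $p_k$ and a set $F_k$:

| $V_k$ | $p_k$ | $F_k$ |
|---|---|---|
| $\{(i,j)\}$, $j$ odd | $(i,j)$ | $\{p_k\}$ |
| $\{(1,j)\}$, $j$ even | $(2,j)$ | $\{(1,j),p_k\}$ |
| $\{(i,j)\}$, $j$ even, $1<i\le m-2$ | $(i+1,j)$ | $\{p_k\}$ |
| $\{(m-1,j),(m,j),(m,j-1)\}$, $j$ even | $(m,j-1)$ | $\{p_k\}$ |

The sets $F_k$ partition the complement of $F_0:=\{(m,j)\mid j\text{ even}\}$, and $F_d=\{(1,1)\}$.

**Lemma A.1.** *For $k=1,\dots,d$, the following hold.*

*(i) $Dw_k$ vanishes outside $F_1\cup\dots\cup F_k$.*

*(ii) For $p\in F_k$, we have $|y_p^\circ|=1$ and $(Dw_k)_p=\lambda_py_p^\circ$ with $\lambda_p\in\{1,\sqrt2\}$.*

*(iii) If $k<d$, there is a unit vector $e_k\perp y^\circ_{p_k}$ with $\langle(Dw_{k+1})_{p_k},e_k\rangle\ge1/\sqrt2$.*

*Proof.* For $V_k=\{(i,j)\}$, the nonzero values of $Dw_k$ are $(1,1)$ at $(i,j)$, $(-1,0)$ at $(i+1,j)$, and $(0,-1)$ at $(i,j+1)$, whenever these pixels belong to the grid. For a merged block, they are $(1,1)$ at $(m-1,j)$ and $(m,j-1)$, and $(0,-1)$ at $(m-1,j+1)$ and $(m,j+1)$. Comparison with the table gives (i) and (ii).

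If $p_k$ lies in an odd row, then $y^\circ_{p_k}=(1,1)/\sqrt2$, while $(Dw_{k+1})_{p_k}$ is $(-1,0)$ or $(0,-1)$. If it lies in an even row, then $y^\circ_{p_k}=(-1,0)$ and $(Dw_{k+1})_{p_k}=(1,1)$. This gives (iii). ∎

The values of a field $h$ on $F_0$ are determined by $D^*h$ and the other values of $h$. Indeed, for even $j$,

$$
\begin{aligned}
h^1_{mj}&=h^1_{m-1,j}+h^2_{m-1,j}-h^2_{m-1,j+1}-(D^*h)_{m-1,j},\\
h^1_{mj}+h^2_{mj}&=h^2_{m,j+1}+(D^*h)_{mj}.
\end{aligned} \tag{A.1}
$$

The values of $h$ on the right-hand sides lie neither in $F_0$ nor in the first row.

*Proof of Lemma 3.1 (i).* For $p\notin F_0$, the norm constraint gives $|h_p|^2\le3r-2\langle y_p^\circ,h_p\rangle$. Multiply by $\lambda_p$ and sum over $F_k$. By Lemma A.1 (i) and (ii),

$$
\sum_{p\in F_k}|h_p|^2\le Cr-2\langle w_k,D^*h\rangle+2\sum_{l=1}^{k-1}\sum_{p\in F_l}\langle(Dw_k)_p,h_p\rangle\le Cr+C\sum_{l=1}^{k-1}\sum_{p\in F_l}|h_p|.
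$$

By induction, $|h_p|\le Cr^{2^{-k}}$ on $F_k$ for $k=1,\dots,d$. Together with (A.1), this gives $|h_{11}|\le Cr^{1/q}$, and $|h_p|\le Cr^{2/q}$ for all $p\ne(1,1)$. Finally,

$$
h^1_{11}+h^2_{11}=(D^*h)_{11}+h^1_{21}+h^2_{12}=O(r^{2/q}),
$$

which bounds the component of $h_{11}$ orthogonal to $(-1,1)$. ∎

*Proof of Lemma 3.1 (ii).* Set $t_d:=s$ and $t_{k-1}:=3t_k^2$, so that $3t_k=(3s)^{2^{d-k}}$. Let $e_d:=(-1,1)/\sqrt2$. Outside $F_0$, we define $h=h^\circ(s)$ by

$$
h_{p_k}:=\nu_ky^\circ_{p_k}+t_ke_k\quad(k=1,\dots,d),\qquad h_{1j}:=0\quad(j\text{ even}).
$$

The numbers $\nu_k$ are determined recursively by $\langle Dw_k,h\rangle=0$, that is,

$$
\lambda_{p_k}\nu_k=-\sum_{l=1}^{k-1}\langle(Dw_k)_{p_l},h_{p_l}\rangle.
$$

On $F_0$, we define $h$ by (A.1) with the $D^*h$ terms set to zero. Then $D^*h$ sums to zero over every block, and vanishes at two of the three pixels of each merged block. Hence $D^*h=0$.

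We have $\nu_1=0$. For $k\ge2$, the number $\nu_k$ is a fixed linear combination of $t_1,\dots,t_{k-1}$. By Lemma A.1 (ii) and (iii), the coefficient of $t_{k-1}$ is at most $-1/2$. Thus $\nu_k=O(t_k^2)$ and $2\nu_k\le-3t_k^2+O(t_k^4)$. It follows that

$$
|y^\circ_{p_k}+h_{p_k}|^2=1+2\nu_k+\nu_k^2+t_k^2\le1-2t_k^2+O(t_k^4)\qquad(k\ge2),
$$

while $|y^\circ_{p_1}+h_{p_1}|^2=1+t_1^2=1+(3s)^q/9$. On $F_0$ we have $y^\circ=0$ and $h=O(s^2)$.

Consequently $h^\circ$ is polynomial, $h^\circ(s)=se+O(s^2)$, and the pixelwise bound holds for small $s$. Summing over the pixels gives $\|y^\circ+h^\circ(s)\|^2\le\|y^\circ\|^2-2s^2+O(s^4)$, which proves the last claim. ∎
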